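\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Mean}{\operatorname{Mean}}

\begin{document}

\title{The Optimal Price of Confidence in\\ Asynchronous Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth non-convex optimization from stochastic gradients that have variance at most $\sigma^2$ and arrive with arbitrary delays of average $\tau$. Cohen et al.\ showed that $O(\sigma^2/\epsilon^4+(\tau+1)/\epsilon^2)$ steps reach an $\epsilon$-stationary point with probability $1/2$. Restarting raises the probability to $1-\delta$, but multiplies the whole bound by $\log(1/\delta)$. We prove that the optimal number of steps is
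\[
\Theta\left(\frac{\sigma^2}{\epsilon^4}+\frac{\tau+1}{\epsilon^2}
+\Big(\frac{\sigma^2}{\epsilon^2}+\frac{1}{\epsilon\log(2+\sigma^{-2})}\Big)\log\frac1\delta\right).
\]
Thus the price of confidence is additive and independent of the delays, and a constant multiple of the original budget already gives an exponentially small failure probability. The last term appears to be new even without delays. It shows that finite-variance noise is strictly harder than sub-Gaussian noise for this problem. For parameter-server systems we also determine, up to logarithmic factors, which confidence levels each individual delay sequence allows.
\end{abstract}

\section{Introduction}

Large learning problems are usually solved by stochastic gradient methods spread over many machines. In an asynchronous implementation no machine waits for another, so a gradient may reach the server long after the model at which it was computed has been replaced. The first tight analyses of this situation charged the algorithm for the largest delay \citep{ass20,sk20}.

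\citet{cohen21} replaced the largest delay by the average delay $\tau$. For a $\beta$-smooth non-negative objective with initial value at most $F$, write
\[
K=\frac{\beta F}{\epsilon^2},\qquad B=\frac{\sigma^2}{\epsilon^2},\qquad \Lambda=\log\frac1\delta .
\]
Their main theorem states that Picky SGD visits an $\epsilon$-stationary point within $500K(1+B+\tau)$ steps with probability at least $1/2$. For failure probability $\delta$ they propose independent restarts, which take
\begin{equation}\label{eq:restart}
O\big(K(1+B+\tau)\,\Lambda\big)
\end{equation}
steps.

The dependence on the delays has since been refined. \citet{attia25} obtained bounds in terms of the best quantile of the delays. \citet{tyurin25} proved that Rennala SGD \citep{tr23}, which collects $O(K)$ successive batches of $O(1+B)$ fresh gradients, is optimal among zero-respecting methods under arbitrary worker speeds. These guarantees hold in expectation, and they leave the role of $\delta$ open. Under a variance assumption alone, we know of no bound in which $\Lambda$ does not multiply the leading term, with or without delays.

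\subsection{Contribution}

Let $\rho(\ell)=\sqrt\ell/\log(2+\ell/B)$. Under the assumptions of \citet{cohen21}, we show that the optimal number of steps is, up to absolute constants,
\begin{equation}\label{eq:star}
T^\star=K(1+B+\tau)+\big(B+\rho(K)\big)\Lambda .
\end{equation}
The upper bound (Theorem~\ref{thm:main}) is attained by an efficient algorithm that knows nothing about the delays. For example, let $\beta=F=\sigma=1$. Then $O(\epsilon^{-4}+\tau\epsilon^{-2})$ steps give failure probability $\exp(-\epsilon^{-2})$ instead of $1/2$. The bound \eqref{eq:restart} asks for $\epsilon^{-6}+\tau\epsilon^{-4}$ steps to reach the same confidence.

The lower bound (Theorem~\ref{thm:lower}) holds for all randomized algorithms and all $\sigma$, $\tau$ and $\delta$. Its term $\rho(K)\Lambda$ may be unexpected. For sub-Gaussian noise and no delays, $O(K(1+B)+B\Lambda)$ steps suffice \citep{liu23}, and in mean estimation a finite variance is enough to achieve sub-Gaussian deviations \citep{dllo16}. Our bound shows that the latter principle fails in non-convex optimization. With small probability the noise disguises a short, steep ascent as a gentle descent, and the algorithm cannot tell where along its path this happened.

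Finally, we go beyond the average delay. Theorem~\ref{thm:seq} gives a combinatorial quantity that decides, up to logarithmic factors, whether confidence $1-\delta$ is attainable under a given delay sequence of a parameter server. At constant confidence a single batch size decides this. At high confidence windows of all lengths matter, because large batches can be used to check earlier progress and to undo it.

We do not improve the rate at constant $\delta$, where \eqref{eq:star} agrees with the known bound. Like the theorem of \citet{cohen21}, the tight bound concerns visiting a stationary point. We can also name such a point, at the cost of a factor $\log^2(2K)$ on the term $B\Lambda$ alone (Corollary~\ref{cor:output}). We do not know whether that factor is necessary.

\subsection{Additional related work}

\citet{ksj22} and \citet{mbew22} analyze asynchronous SGD in terms of the number of workers, and \citet{wl26} obtain optimal time complexities under heavy-tailed noise. High-probability guarantees are given by \citet{ej26} for clipped asynchronous SGD, with polylogarithmic dependence on $1/\delta$ under a tail condition, and by \citet{str26} for a variant of Rennala SGD in general norms. The reduction of \citet{attia25} also transfers serial high-probability results to the delayed setting. For serial results under moment assumptions, see \citet{cm21}, \citet{nnen23} and \citet{hfh25}.

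Several of our tools are borrowed. Batching fresh gradients is due to \citet{tr23} and \citet{attia25}, and \citet{hfh25} analyze normalized mini-batch steps under heavy tails. Our estimator combines medians of means \citep{ny83,hs16} over several scales, in the spirit of \citet{dllo16}. The selection step is a noisy knockout tournament as in \citet{frpu94}. Recursive checking and rewinding comes from interactive coding \citep{schulman92}, and \citet{ow26} also recover function values from stochastic line integrals.

The lower bound uses a chain of hidden directions with a rarely informative oracle \citep{cdhs20,acdfsw23}, which \citet{tr23} and \citet{tyurin25} applied to asynchronous methods. We combine it with the hidden periodic bump that \citet{cbs23} used for noiseless problems on the line.

\section{Setup and Basic Definitions}

\subsection{Stochastic non-convex smooth optimization}

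The objective $f:\reals^d\to[0,\infty)$ has a $\beta$-Lipschitz gradient, and $f(x_1)\le F$. An oracle call at $x$ returns a fresh draw from a distribution that depends only on $x$, has mean $\nabla f(x)$, and satisfies $\E\norm{g-\nabla f(x)}^2\le\sigma^2$. A point is \emph{$\epsilon$-stationary} if $\norm{\nabla f(x)}\le\epsilon$. We assume $K\ge1$, $\sigma>0$ and $0<\delta\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Replacing $f$ by $x\mapsto(\beta/\epsilon^2)f(\epsilon x/\beta)$, we work from now on in units where
\[
\beta=\epsilon=1,\qquad F=K,\qquad \sigma^2=B .
\]
Smoothness and non-negativity give
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac12\norm{y-x}^2,\qquad \norm{\nabla f(x)}^2\le2f(x).
\end{equation}
The function $\rho$ is increasing, since $\log(2+x)>2x/(2+x)$ for $x\ge0$. It satisfies $\rho(\ell)\le2\sqrt\ell$, and $\rho(a\ell)\le\sqrt a\,\rho(\ell)$ for $a\ge1$.

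\subsection{Asynchronous delay model}

Delays $0\le d_t<t$ are fixed in advance. At step $t=1,\dots,T$ the algorithm receives the point $x_{t-d_t}$ and an oracle answer $g_t$ at that point. It then chooses the query $x_{t+1}$. The average delay is $\tau=\frac1T\sum_td_t$.

For the results on individual sequences we need two more definitions. A sequence is \emph{simple} if each query other than $x_1$ is answered at most once. This is the case whenever a server hands each new query to one worker. Next, let
\[
S(a,b)=\#\{t:\ a<t-d_t\le t\le b\}
\]
count the computations that begin and end in the window $(a,b]$, and put
\begin{equation}\label{eq:N}
N(\ell)=\ell\,(1+B)+\frac\Lambda K\,\ell B+\frac\Lambda K\,\ell\rho(\ell).
\end{equation}
The \emph{confidence depth} $D$ is the largest $n$ for which there are marks $0=t_0<t_1<\dots<t_n\le T$ with
\begin{equation}\label{eq:marks}
S(t_i,t_j)\ge N(j-i)\qquad\text{for all }0\le i<j\le n .
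\end{equation}
Note that $N(\ell)/\ell$ is increasing and that $T^\star=N(K)+K\tau$.

\section{The Guarded SGD Algorithm}

Algorithm~\ref{alg:main} takes normalized steps along robust estimates of the gradient. The estimator $\Mean_\gamma$ has an accuracy parameter $\gamma$ and is defined in Section~\ref{sec:mean}.

\begin{algorithm}[ht]
\caption{Guarded SGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{set} $\gamma=1/64$, $b=\big\lceil C\big(1+B+\frac\Lambda K(B+\rho(K))\big)\big\rceil$ and $y_1=x_1$.
\STATE \textbf{let} $n$ be the least power of two with $n\ge K/\gamma^2$.
\FOR{$k=1,\dots,n$}
\STATE \textbf{query} $y_k$ at every step until $b$ answers with $x_{t-d_t}=y_k$ have arrived; ignore other answers.
\STATE \textbf{estimate:} let $\hat g_k$ be $\Mean_\gamma$ of these $b$ answers.
\STATE \textbf{update:} $y_{k+1}=y_k-\gamma\,\hat g_k/\norm{\hat g_k}$, using any unit vector if $\hat g_k=0$.
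\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the delays be arbitrary with average $\tau$, and let $T\ge CT^\star$. Then Algorithm~\ref{alg:main} finishes within $T$ steps, and with probability at least $1-\delta$,
\[
\frac1n\sum_{k=1}^n\norm{\nabla f(y_k)}\le\frac\epsilon8 .
\]
In particular, at least $7/8$ of the points $y_1,\dots,y_n$ are then $\epsilon$-stationary.
\end{theorem}

The delays enter only through the time needed to fill $n$ batches. If $\Lambda\le\min\{K,(1+B)\sqrt K\}$, then $b=O(1+B)$. In this range the algorithm needs the same number and size of batches as Rennala SGD, up to constants, whatever the delays are.

\begin{corollary}\label{cor:output}
If $T\ge C\big(T^\star+B\Lambda\log^2(2K)\big)$, then Algorithm~\ref{alg:main} followed by a tournament outputs, within $T$ steps, a single point that is $\epsilon$-stationary with probability at least $1-2\delta$.
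\end{corollary}

No term of $T^\star$ can be improved.

\begin{theorem}\label{thm:lower}
Let $K\ge C$, let $\tau\ge0$ be an integer, and let $d_t=\min\{\tau,t-1\}$. If $T\le cT^\star$, then for every randomized algorithm there is an instance, in some dimension, on which with probability greater than $\delta$ none of $x_1,\dots,x_{T+1}$ is $\epsilon$-stationary.
\end{theorem}

Theorem~\ref{thm:lower} is a consequence of the second part of the following result.

\begin{theorem}\label{thm:seq}
There are absolute constants $C_0$ and $c_0\in(0,1)$ with the following properties. Let $D$ be the confidence depth of the delay sequence, and let $L=\log(2+K+K/B)$.
\begin{enumerate}
\item[(a)] There is an algorithm, told $d_t$ only when $g_t$ arrives, that visits an $\epsilon$-stationary point with probability at least $1-\delta$ under every simple sequence with $D\ge C_0L^4K$.
\item[(b)] For every sequence with $D+1\le c_0K$, the conclusion of Theorem~\ref{thm:lower} holds, even for algorithms that know the whole sequence in advance.
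\end{enumerate}
\end{theorem}

\section{Analysis}

This section proves Theorem~\ref{thm:main} and Corollary~\ref{cor:output}. A normalized step can do damage at most proportional to the gradient norm, and by \eqref{eq:smooth} this norm is $O(\sqrt K)$ as long as $f=O(K)$. We therefore need an estimator whose error has an exponential tail up to the scale $\sqrt K$.

\subsection{The mean estimator}\label{sec:mean}

The \emph{median} of a finite list of vectors is a member of the list that minimizes the radius of the smallest ball around it containing more than half of the list. If more than half of the list lies within $r$ of a point $\mu$, then this radius is at most $2r$, and the median lies within $3r$ of $\mu$.

Given $b$ samples, let $u_j=2^j\gamma/3$ and $m_j=\lceil144B/u_j^2\rceil$, and let $j^*$ be the first $j\ge0$ with $m_j=1$. For $j\le j^*$, form $k_j=\lfloor b/m_j\rfloor$ disjoint groups of size $m_j$, and let $\hat\mu_j$ be the median of the group means. Set $\nu_{j^*}=\hat\mu_{j^*}$. For $j=j^*-1,\dots,0$, let $\nu_j$ be the projection of $\hat\mu_j$ onto the ball with center $\nu_{j+1}$ and radius $u_{j+1}$. The value of $\Mean_\gamma$ is $\nu_0$.

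\begin{lemma}\label{lem:mean}
Apply $\Mean_\gamma$ to $b\ge C(1+B/\gamma^2)$ independent samples with mean $\mu$ and variance at most $B$. Let $X=\norm{\nu_0-\mu}$ and $I(u)=\log(1+u^2/B)$.
\begin{enumerate}
\item[(i)] For every $u\ge\gamma$, we have $\Pr(X>u)\le\exp(-cbI(u))$.
\item[(ii)] If $\kappa>0$, $U\ge\gamma$ and also $b\ge C\kappa\big(B/\gamma+\rho(U^2)\big)$, then $\E\exp(\kappa\min\{X,U\})\le\exp(2\kappa\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\norm{\hat\mu_j-\mu}>u$, then at least half of the group means are farther than $u/3$ from $\mu$. Chebyshev's inequality and a union bound over subsets of the groups give
\begin{equation}\label{eq:mom}
\Pr(\norm{\hat\mu_j-\mu}>u)\le\Big(\frac{36B}{m_ju^2}\Big)^{k_j/2}\qquad(u\ge u_j).
\end{equation}
By construction, $\norm{\nu_0-\nu_j}\le u_1+\dots+u_j\le2u_j$.

Suppose first that $u\ge3u_{j^*}$. Then $X>u$ implies $\norm{\hat\mu_{j^*}-\mu}>u/3$. With $x=u^2/(9B)\ge144$, this event has probability at most
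\[
(36/x)^{b/2}\le(1+x)^{-b/8}\le\exp(-bI(u)/72).
\]

Otherwise, choose $j<j^*$ with $3u_j\le u<6u_j$. Suppose that $\norm{\hat\mu_i-\mu}\le u_i$ for all $j\le i\le j^*$. Projecting onto a ball that contains $\mu$ does not increase the distance to $\mu$. Downward induction therefore gives $\norm{\nu_j-\mu}\le u_j$, and so $X\le3u_j\le u$.

We have $k_i\ge bu_i^2/(576B)$ for all $i\le j^*$. For $i<j^*$ this follows from $m_i\le288B/u_i^2$ and $k_i\ge b/(2m_i)$, and for $i=j^*$ from $u_{j^*}^2<576B$. Put $a=bu_j^2/(576B)$, which is at least $2$ when $C$ is large. By \eqref{eq:mom},
\[
\Pr(X>u)\le\sum_{i=j}^{j^*}2^{-k_i}\le\sum_{i\ge0}2^{-4^ia}\le2^{-a/2}.
\]
Since $a\ge cbu^2/B\ge cbI(u)$, this proves (i).

For (ii), considering $u^2\le B$ and $u^2\ge B$ separately gives
\begin{equation}\label{eq:ratio}
u/I(u)\le2B/u+2\rho(u^2).
\end{equation}
So, with $c$ as in (i), we have $cbI(u)/2\ge\kappa u$ on $[\gamma,U]$. Bernoulli's inequality gives $\exp(-cbI(u)/2)\le2B/(cbu^2)\le\gamma^2/u^2$. Hence $\Pr(X>u)\le e^{-\kappa u}\gamma^2/u^2$ on $[\gamma,U]$, and
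\[
\E e^{\kappa\min\{X,U\}}\le e^{\kappa\gamma}+\int_\gamma^U\kappa e^{\kappa u}\Pr(X>u)\,du\le e^{\kappa\gamma}+\kappa\gamma\le e^{2\kappa\gamma}.\qedhere
\]
\end{proof}

We also need a standard descent inequality.

\begin{lemma}\label{lem:descent}
Let $G=\norm{\nabla f(x)}$ and $X=\norm{\hat g-\nabla f(x)}$, and let $v$ be a unit vector with $\hat g\cdot v=\norm{\hat g}$. For $\eta>0$,
\[
f(x-\eta v)\le f(x)-\eta G+2\eta\min\{X,G\}+\eta^2/2 .
\]
\end{lemma}

\begin{proof}
We have $\nabla f(x)\cdot v\ge\norm{\hat g}-X\ge G-2X$, and also $\nabla f(x)\cdot v\ge-G$. Apply \eqref{eq:smooth}.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call step $t$ \emph{timely} if $d_t\le2\tau$. At least $T/2$ steps are timely. After the first $\lceil2\tau\rceil$ steps of a batch, every timely step answers a query of that batch. A batch of size $b$ thus uses at most $b+2\tau+1$ timely steps. Since $n(b+2\tau+1)=O(T^\star)$, the algorithm finishes in time.

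Whether an answer is accepted is determined before its noise is drawn. Given the history at the start of batch $k$, its samples are therefore independent oracle answers at $y_k$. Let
\[
G_k=\norm{\nabla f(y_k)},\qquad X_k=\norm{\hat g_k-\nabla f(y_k)},\qquad U=4\gamma\sqrt n,\qquad \kappa=\frac{\Lambda}{\gamma n}.
\]
As $U^2\le32K$ and $\kappa\le\Lambda/K$, Lemma~\ref{lem:mean}(ii) applies to every batch. Iterated conditioning gives $\E\exp(\kappa\sum_k\min\{X_k,U\})\le e^{2\Lambda}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:errors}
\sum_{k=1}^n\min\{X_k,U\}\le3\gamma n .
\end{equation}

Assume \eqref{eq:errors}. Let $k\le n+1$, and suppose that $G_i\le U$ for all $i<k$. Summing Lemma~\ref{lem:descent} and using $K\le\gamma^2n$ gives
\[
f(y_k)+\gamma\sum_{i<k}G_i\le K+6\gamma^2n+\tfrac12\gamma^2n\le8\gamma^2n .
\]
By \eqref{eq:smooth}, $G_k^2\le16\gamma^2n=U^2$. By induction the display holds for $k=n+1$, and so $\frac1n\sum_{i\le n}G_i\le8\gamma=1/8$.
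\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:output}]
Let $J=\log_2n$. Run a knockout tournament on $y_1,\dots,y_n$, so that round $r=0,\dots,J-1$ has $n_r=n/2^r$ contestants. Set
\[
\gamma_r=\frac{2^{-r/4}+1/J}{64},\qquad \kappa_r=\frac{16\Lambda}{n_r},\qquad
b_r=\Big\lceil C\Big(1+\frac B{\gamma_r^2}+\kappa_r\Big(\frac B{\gamma_r}+\rho(4)\Big)\Big)\Big\rceil .
\]
In round $r$, estimate the gradient at each contestant by $\Mean_{\gamma_r}$ from a new batch of size $b_r$. Pair the contestants, and keep from each pair the one with the smaller estimated norm.

The gradient norm of a winner exceeds the smaller norm in its pair by at most the sum of the two errors. Let $A_r$ be the average of $\min\{\norm{\nabla f},2\}$ over the contestants of round $r$, and let $E_r$ be the average of their errors truncated at $2$. Truncation is subadditive, so $A_{r+1}\le A_r+2E_r$.

Since $\sum_r\gamma_r\le1/8$, Lemma~\ref{lem:mean}(ii) gives $\E\exp(16\Lambda\sum_rE_r)\le e^{4\Lambda}$. Thus $\sum_rE_r\le5/16$ with probability at least $1-\delta$. If also $A_0\le1/8$, then $A_J\le3/4$, and the final winner is $\epsilon$-stationary.

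The tournament uses fewer than $2n$ batches, of total size
\[
\sum_rn_rb_r\le C\big(n(1+B)+\Lambda BJ^2+\Lambda J\rho(4)\big).
\]
Finally, $\rho(K)\ge c\sqrt K\rho(4)/\log(2K)\ge cJ\rho(4)$. Counting timely steps as before completes the proof.
\end{proof}

\section{Individual Delay Sequences}

Algorithm~\ref{alg:main} protects every step against errors of size $\sqrt K$. This is wasteful if the delays allow many small batches but only a few large ones. To prove Theorem~\ref{thm:seq}(a), we take lightly protected steps and audit their combined effect at every dyadic scale. In this section and the next, $\lambda=\Lambda/K$.

\subsection{Auditing a move}

\begin{lemma}\label{lem:audit}
Let $\ell\ge1$ and $1/\gamma>64$ be integers, let $\Gamma>0$, and let $\norm{y-x}\le\ell$. Put $P=\ell/\gamma$, $p_i=x+\frac iP(y-x)$, and
\[
b=\Big\lceil C\Big(\log P+\frac B{\gamma^2}+\frac\Gamma\ell\Big(\frac B\gamma+\sqrt\ell\Big)\Big)\Big\rceil .
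\]
From $4Pb$ oracle answers at independent uniform points of $\{p_1,\dots,p_P\}$, one can estimate $f(y)-f(x)$ to within $9\gamma\ell$ with probability at least $1-2e^{-\Gamma}$.
\end{lemma}

\begin{proof}
Let $a_i=\nabla f(p_i)\cdot(y-x)/\ell$. By smoothness,
\[
|a_{i+1}-a_i|\le\gamma,\qquad \Big|f(y)-f(x)-\gamma\sum_ia_i\Big|\le\gamma\ell/2 .
\]
If index $i$ is drawn at least $b$ times, estimate $a_i$ by applying $\Mean_\gamma$ to the first $b$ corresponding values $g\cdot(y-x)/\ell$, and call the result $\hat a_i$. Otherwise call $i$ \emph{deficient} and set $\hat a_i=0$.

Let $U=\sqrt\ell$ and $k=\lceil U\rceil$. By a Chernoff bound, a fixed set of $k$ indices is drawn at most $kb$ times with probability at most $e^{-kb}$. Hence at most $U$ indices are deficient, except with probability $P^ke^{-kb}\le e^{-\Gamma}$.

Given the drawn indices, the other estimates are independent. By Lemma~\ref{lem:mean}(ii) with $\kappa=\Gamma/\ell$, their errors truncated at $U$ sum to at most $3\ell$, except with probability $e^{-\Gamma}$. Outside these two events,
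\[
\sum_i\min\{|\hat a_i-a_i|,U\}\le4\ell .
\]

Let $\tilde a$ minimize $\sum_i\min\{|\hat a_i-\tilde a_i|,U\}$ over sequences with $|\tilde a_{i+1}-\tilde a_i|\le\gamma$. The triangle inequality gives $\sum_i\min\{|\tilde a_i-a_i|,U\}\le8\ell$. If $|\tilde a_i-a_i|>U$ at some index, then this difference exceeds $U/2$ on at least $U/(4\gamma)$ indices. The last sum is then at least $\ell/(8\gamma)>8\ell$, a contradiction. So no term is truncated, and $\gamma\sum_i\tilde a_i$ is the required estimate.
\end{proof}

\subsection{Descent with rewinding}

Let $n=2^J$ be the least power of two with $n\ge64K$, and let $\gamma=1/(576J)$. The algorithm for Theorem~\ref{thm:seq}(a) is the call $\textsc{Descend}(x_1,J)$.

\begin{algorithm}[ht]
\caption{$\textsc{Descend}(x,j)$}
\begin{algorithmic}[1]
\IF{$j=0$}
\STATE \textbf{estimate:} let $\hat g$ be $\Mean_{1/4}$ of $\lceil CJN(1)\rceil$ answers at $x$.
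\STATE \textbf{return} $x-\frac12\hat g/\norm{\hat g}$, using any unit vector if $\hat g=0$.
\ENDIF
\STATE $y=\textsc{Descend}(\textsc{Descend}(x,j-1),j-1)$.
\STATE \textbf{audit:} estimate $f(y)-f(x)$ by Lemma~\ref{lem:audit} with $\ell=2^j$ and $\Gamma=\lambda\ell+\log(2n)$.
\STATE \textbf{return} $y$ if the estimate is at most $-9\gamma\ell$, and $x$ otherwise.
\end{algorithmic}
\end{algorithm}

A call of height $j$ moves by at most $2^j$, so the audits are well defined. Each gradient estimate and each audit is a \emph{task}. A task issues queries until it has received the required number of answers to its own queries.

\begin{proof}[Proof of Theorem~\ref{thm:seq}(a)]
\emph{Running time.} We have $J\le CL$, and $\sqrt\ell\le CL\rho(\ell)$ for $\ell\le n$. An audit at scale $\ell$ therefore needs at most
\[
CJ\ell\big(J^2(1+B)+\lambda(JB+\sqrt\ell)\big)\le AN(\ell)\le N(A\ell)
\]
answers, for an integer $A=O(L^3)$. The bound $N(A\ell)$ with $\ell=1$ also covers a gradient estimate. By \eqref{eq:marks}, a task of scale $\ell$ that starts by step $t_i+1$ ends by step $t_{i+A\ell}$. The scales of all tasks sum to $n(J+1)$. All tasks thus finish if $D\ge An(J+1)$, which holds for large $C_0$.

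\emph{Faults.} Which queries of a task are answered depends only on the delays. Since the sequence is simple and the first task is not an audit, each audit receives answers at independent uniform points.

Give a call of height $j$ the weight $2^j$. Call it \emph{faulty} if $j=0$ and its gradient error exceeds $1/4$, or if $j\ge1$ and its audit error exceeds $9\gamma2^j$. Given the history before its task, a call is faulty with probability at most $n^{-1}\exp(-\lambda2^j)$. For $j=0$ this follows from Lemma~\ref{lem:mean}(i) and \eqref{eq:ratio}, and for $j\ge1$ from Lemma~\ref{lem:audit}. There are fewer than $2n$ calls, so the total weight $W$ of the faulty ones satisfies $\E e^{\lambda W}\le(1+1/n)^{2n}\le e^2$. Hence
\[
\Pr(W>n/4)\le e^{2-16\Lambda}\le\delta .
\]

\emph{Progress.} Suppose that $W\le n/4$ and that no queried point is $\epsilon$-stationary. For a call $v$, let $Z_v$ be the value of $f$ at its input minus the value at its output, and let $W_v$ be the weight of its faulty descendants. We claim that every non-faulty call of height $j$ satisfies
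\begin{equation}\label{eq:progress}
Z_v\ge\tfrac18(2^j-2W_v)-18\gamma j2^j .
\end{equation}
For $j=0$, Lemma~\ref{lem:descent} gives $Z_v\ge\frac12-\frac14-\frac18=\frac18$. For $j\ge1$, let $v',v''$ be the two subcalls. The audit of $v$ is accurate, so
\[
Z_v\ge\max\{0,\ Z_{v'}+Z_{v''}-18\gamma2^j\}.
\]
If a subcall is faulty, then $W_v\ge2^{j-1}$ and the right side of \eqref{eq:progress} is negative. Otherwise \eqref{eq:progress} follows by adding the inequalities for $v'$ and $v''$.

The root has weight $n>W$ and so is not faulty. By \eqref{eq:progress} it decreases $f$ by at least $n/16-n/32>K$, which is impossible.
\end{proof}

\paragraph{The order of reports matters.} Let $B=1$, let $K$ be large, and put $s=\lceil K\rceil$ and $k=\lfloor c_0K/4\rfloor$. There is one fast worker and a sufficiently large number $Q$ of slow ones. A \emph{sprint} consists of $s$ consecutive reports of the fast worker. A \emph{burst} consists of two cyclic passes through the slow workers, and contains at least $Q$ complete computations.

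Suppose that $k$ sprints alternate with $k$ bursts. Place $\ell_0=\lceil C_0L^4K/k\rceil$ marks in each sprint, at spacing $\lfloor s/\ell_0\rfloor$. A window between two marks either lies in one sprint or contains a burst, so \eqref{eq:marks} holds once $N(\ell_0)\le s/2$. By part (a), $\Lambda=K^2/\operatorname{polylog}K$ is attainable.

Now let all the bursts come first. They contain at most $2k$ marks, so $D+1>c_0K$ forces $N(D-2k-1)\le ks$. By part (b), every attainable confidence has $\Lambda=O(K^{3/2}\log K)$. Reordering the reports thus changes the best exponent by a factor of nearly $\sqrt K$.

\section{The Lower Bound}

The hard function is a chain of gadgets. Each gadget appears to slope downward forever, but is kept bounded below by narrow cliffs at a secret position. The direction that opens the next gadget can be observed only near a cliff, and the oracle has some probability of concealing the cliff.

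\subsection{The hard instance}

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Let $R(r)=\int_0^r\chi(s-1)\,ds$ and $\omega(\alpha)=\chi(4\alpha-1)$. Fix also a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi'=1$ on $[-4,4]$, and $\phi'=0$ outside $[-5,5]$. For a unit vector $v\in\reals^q$ define
\[
H(z)=R(\norm z)\Big(1-2\omega\Big(\frac{v\cdot z}{\norm z}\Big)\Big),\qquad \Phi(z)=\phi(v\cdot z),
\]
with $H(0)=0$. The function $H$ vanishes on the unit ball, and
\[
|H(z)|\le\norm z,\qquad \norm{\nabla H(z)}\le C,\qquad \norm{\nabla^2H(z)}\le C/(1+\norm z).
\]
The \emph{cone} of $v$ is $\{z:v\cdot z>\norm z/4\}$. Outside it, $H$ has the same value and gradient as $R(\norm z)\ge0$.

\begin{lemma}\label{lem:slope}
$\norm{\nabla(H-\Phi)(z)}\ge c$ for every $z$.
\end{lemma}

\begin{proof}
At $z=0$ the gradient is $-v$. Otherwise let $r=\norm z$, $\alpha=v\cdot z/r$ and $\phi'=\phi'(v\cdot z)$. The radial component of the gradient and the norm of its tangential component are
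\[
R'(r)(1-2\omega(\alpha))-\phi'\alpha
\qquad\text{and}\qquad
\sqrt{1-\alpha^2}\,\Big(\frac{2R(r)}r\omega'(\alpha)+\phi'\Big).
\]
At least one of $R'(r)$ and $\phi'$ equals $1$. If $|\alpha|\ge1/2$, the two radial terms have the same sign, and their sum has size at least $1/2$.

Let $|\alpha|<1/2$. If $r\le4$, the tangential norm is at least $\sqrt3/2$. If $r>4$, then $R'(r)=1$ and $2R(r)/r\ge1$. In that case either $|1-2\omega(\alpha)|\ge3/4$, and the radial component has size at least $1/4$, or $\omega(\alpha)\in[1/8,7/8]$, and $\omega'(\alpha)\ge c$.
\end{proof}

A \emph{gadget of scale $\ell\ge1$} has width $w=w_0\sqrt\ell$, where $w_0\ge6$ is an absolute constant fixed below. It has two secrets: a uniform unit vector $v$ and a phase $\theta$ uniform on $[w^2,2w^2]$. Define
\[
V(y)=y+w^2\sum_{k\ge0}\chi\Big(\frac{-y-\theta-kw^2}{w}\Big).
\]
Then $V\ge-3w^2$, $|V'|\le Cw$ and $|V''|\le C$. Moreover $V'=1$ outside the \emph{cliffs}, which consist of the $y$ with $-y-\theta-kw^2\in[0,w]$ for some $k\ge0$.

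Define the \emph{zone} $\mathcal Z$ in the same way, with $[-w,2w]$ in place of $[0,w]$. It lies in $(-\infty,-w^2/2]$, and
\begin{equation}\label{eq:zone}
\Pr_\theta(y\in\mathcal Z)\le3/w\qquad\text{for every fixed }y .
\end{equation}
Let $\psi:\reals\to[0,1]$ be smooth, equal to $1$ on the cliffs and to $0$ outside $\mathcal Z$, with $|\psi'|\le C/w$ and $|\psi''|\le C$.

Take $M$ independent gadgets of scales $\ell_1,\dots,\ell_M$. For $x=(z_1,\dots,z_M)\in(\reals^q)^M$, put $\Psi_0=1$, $\Psi_i=\psi_i(H_i(z_i))$, and
\[
f(x)=\sum_{i=1}^M\Big(V_i(H_i(z_i))-\Psi_{i-1}\,\Phi_i(z_i)\Big).
\]

\begin{lemma}\label{lem:instance}
For a suitable $w_0$, the function $f$ is $C$-smooth, $f(0)=0$ and $f\ge-C\sum_i\ell_i$. There is an absolute constant $c_1>0$ such that $\norm{\nabla f(x)}\ge c_1$ whenever $z_M$ is outside its cone.
\end{lemma}

\begin{proof}
The Hessian of $V\circ H$ is $V''\nabla H\nabla H^\top+V'\nabla^2H$. It is bounded, because $V'(H(z))\ne1$ implies $\norm z\ge|H(z)|\ge w^2$. The functions $\Psi_i$ and $\Phi_i$ are bounded together with their first two derivatives. So $\nabla^2f$ is block tridiagonal with bounded blocks. The bounds on the values follow from $V_i\ge-3w_i^2$ and $|\Phi_i|\le5$.

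If $z_M$ is outside its cone, then $\Psi_M=0$. Let $i$ be the first index with $\Psi_i<1$. Then $\Psi_{i-1}=1$ and $V_i'(H_i(z_i))=1$, so with $\Phi_{M+1}=0$,
\[
\nabla_{z_i}f=\nabla(H_i-\Phi_i)(z_i)-\Phi_{i+1}\,\nabla\Psi_i .
\]
The last term has norm at most $C/w_0$, with $C$ independent of $w_0$. Choose $w_0$ large and apply Lemma~\ref{lem:slope}.
\end{proof}

\paragraph{The oracle.} Let $\iota=\iota(x)$ be the largest $i$ for which $z_i$ is in its cone. If there is none, the oracle returns $\nabla f(x)$, which involves no secret other than $v_1$.

Otherwise, let $g^\circ(x)$ be the gradient of the function obtained from $f$ by replacing $V_\iota$ with the identity and $\Psi_\iota$ with $0$. Given $x$ and $\iota$,
\begin{equation}\label{eq:depend}
\nabla f(x)\text{ is determined by }(v_{\le\iota+1},\theta_{\le\iota}),\qquad
g^\circ(x)\text{ is determined by }(v_{\le\iota},\theta_{<\iota}).
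\end{equation}
The two vectors agree unless $H_\iota(z_\iota)\in\mathcal Z_\iota$, and they always differ by at most $\Delta_\iota=Cw_\iota$.

Let $B'=c_1^2B/4$ and $\pi_i=\Delta_i^2/(B'+\Delta_i^2)$. Draw independent coins $\xi_{t,i}\sim\mathrm{Bernoulli}(\pi_i)$, and answer a query $x$ at step $t$ by
\[
g^\circ(x)+\frac{\xi_{t,\iota}}{\pi_\iota}\big(\nabla f(x)-g^\circ(x)\big).
\]
This answer is unbiased and has variance at most $\Delta_\iota^2(1-\pi_\iota)/\pi_\iota=B'$. We will use that
\begin{equation}\label{eq:coins}
-\log(1-\pi_i)\le C\log(1+\ell_i/B),\qquad\text{and}\qquad \pi_i\le C/(1+B)\ \text{ if }\ell_i=1 .
\end{equation}

\subsection{Keeping the secrets}

We first divide time into windows that contain few computations.

\begin{lemma}\label{lem:partition}
The steps $1,\dots,T$ can be divided into consecutive windows, each with a positive integer label, so that the labels sum to at most $D+1$ and a window $(a,b]$ with label $\ell$ has $S(a,b)\le2N(\ell)$.
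\end{lemma}

\begin{proof}
Let $t_0=0$, and let $t_j$ be the least $t\le T$ with $S(t_i,t)\ge N(j-i)$ for all $i<j$. This produces marks $t_1,\dots,t_m$ with $m\le D$. Put $t_{m+1}=T$.

Every $1\le j\le m+1$ has some $i<j$ with $S(t_i,t_j)\le N(j-i)+1\le2N(j-i)$. For $j\le m$ this follows from the minimality of $t_j$, since one step adds at most one computation. For $j=m+1$ it holds because the construction stopped. Follow these links from $m+1$ down to $0$, give $(t_i,t_j]$ the label $j-i$, and discard the last window if it is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(b)]
\emph{Assigning gadgets.} A window with label $\ell$ has type I, II or III according to which of the three terms of \eqref{eq:N} is largest. It contains at most six times that many computations. An \emph{epoch} is a maximal run of type I windows, or a single window of another type. We assign gadgets to the epochs in chronological order:
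\begin{itemize}
\item a type I epoch whose labels sum to $\ell$ gets $C_2\ell$ gadgets of scale $1$, for a large integer constant $C_2$;
\item a type II epoch gets one gadget of scale $1$;
\item a type III epoch with label $\ell$ gets one gadget of scale $\ell$.
\end{itemize}
Append one more gadget, of scale $1$, as gadget $M$. The scales sum to at most $C(D+1)$.

A window of type II or III has $\lambda\ge1$ or $\lambda\rho(\ell)\ge1$, and hence $\lambda\ell\ge1/2$. There are therefore at most $1+2\lambda(D+1)$ epochs of type I.

\emph{An idealized run.} Start at $x_1=0$, and maintain a pointer whose value is $i_t$ when $x_t$ is issued. At the start of an epoch, the pointer is set to the first gadget of that epoch. A query issued with pointer $i$ is answered by the formulas above as though all blocks $j>i$ were outside their cones, that is, with $H_j(z_j)=R(\norm{z_j})$ and $\iota\le i$.

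Step $t$ is a \emph{leak} if, with $i=i_t$, three conditions hold: $i_{t-d_t}=i$, the query $x_{t-d_t}$ has $H_i(z_i)\in\mathcal Z_i$, and $\xi_{t,i}=1$. The pointer increases by one after each leak, and also between consecutive windows of an epoch. If such an increase takes it beyond the gadgets of the current epoch, the run is \emph{aborted}. Because the pointer changes between any two windows, only a computation that begins and ends in one window can leak.

By \eqref{eq:depend}, while the pointer equals $i$, every answer other than a leak can be computed from its query, $v_{\le i}$, $\theta_{<i}$ and the coins of gadgets before $i$. Deciding whether a step is a leak needs only $\theta_i$ and $\xi_{t,i}$ in addition. The answer at a leak also involves $v_{i+1}$, but the pointer then moves before the next query is chosen.

Consequently, for each $j$, the run up to the moment when the pointer reaches or passes $j$ is independent of $v_j$. A fixed vector lies in the cone of a uniform $v_j$ with probability at most $e^{-q/32}$. Choose $q$ so that $(T+1)Me^{-q/32}\le\delta/10$. Then, except with probability $\delta/10$, no query $x_t$ of the idealized run has a block $j>i_t$ in its cone. If this holds and there is no abort, then the idealized run is the real run, and all of $x_1,\dots,x_{T+1}$ have $z_M$ outside its cone.

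\emph{Surviving a type I epoch.} Condition on the history at the start of an epoch whose labels sum to $\ell$. At most $6\ell(1+B)$ steps can leak. By \eqref{eq:coins}, each does so with conditional probability at most $C/(1+B)$. The expected number of pointer increases is thus at most $C\ell$, with $C$ independent of $C_2$. For large $C_2$, Markov's inequality shows that the epoch is survived with probability at least $0.9$.

\emph{Surviving another epoch.} Let the epoch have label $\ell$, gadget $i$, and $s$ computations. Given the history at its start, $\theta_i$ and the coins $\xi_{t,i}$ still have their original distribution. Continue the run through the epoch with these coins set to $0$. The resulting queries are independent of $\theta_i$ and of the true values of these coins.

Let $Y$ count those of the $s$ computations whose query has $H_i(z_i)\in\mathcal Z_i$. By \eqref{eq:zone}, $\E Y\le3s/w_i$. If the $Y$ corresponding coins are all $0$, then this continuation is the idealized run and no leak occurs. By Jensen's inequality and \eqref{eq:coins}, this has probability
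\[
\E(1-\pi_i)^Y\ge\exp\Big(-\frac{Cs\log(1+\ell_i/B)}{\sqrt{\ell_i}}\Big)\ge e^{-C\lambda\ell}.
\]
The last step uses $\ell_i=1$ and $s\le6\lambda\ell B$ for type II, and $\ell_i=\ell$ and $s\le6\lambda\ell\rho(\ell)$ for type III.

\emph{Conclusion.} Multiplying over the epochs, the run is not aborted with probability at least
\[
0.9\,e^{-C\lambda(D+1)}\ge0.9\,\delta^{1/4}\ge1.5\,\delta,
\]
provided that $c_0$ is small. By Lemma~\ref{lem:instance}, with probability at least $1.4\,\delta$ every point $x_1,\dots,x_{T+1}$ has gradient norm at least $c_1$. The same is then true for some fixed value of the secrets.

It remains to restore the units. Replace $f$ by $x\mapsto\frac{2}{c_1a}f(ax)$, where the absolute constant $a>0$ is small enough to make this function $1$-smooth, and scale the oracle accordingly. The gradient bound becomes $2$, the variance is at most $B$, and the initial gap is at most $C(D+1)\le K$. Adding a constant makes the function non-negative with initial value at most $K$.
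\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:seq}(b), it suffices to show that $D+1>c_0K$ forces $T>cT^\star$. For large $K$ this assumption gives $D-1\ge c_0K/2$.

For $j\ge1$, the window $(t_j,t_{j+1}]$ contains a computation whose query is not the first one. That computation has delay $\tau$, so $t_{j+1}-t_j\ge\tau+1$. Hence $T\ge(D-1)(\tau+1)\ge c_0K\tau/2$. We also have
\[
T\ge S(0,t_D)\ge N(D)\ge(c_0/2)^{3/2}N(K).
\]
Since $T^\star=N(K)+K\tau$, the claim follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2020)]{ass20}
Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. \emph{ALT}, 2020.

\bibitem[Arjevani et~al.(2023)]{acdfsw23}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

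\bibitem[Attia et~al.(2024)]{attia25}
A.~Attia, O.~Gaash, and T.~Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.

\bibitem[Carmon et~al.(2020)]{cdhs20}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem[Chewi et~al.(2023)]{cbs23}
S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.

\bibitem[Cohen et~al.(2021)]{cohen21}
A.~Cohen, A.~Daniely, Y.~Drori, T.~Koren, and M.~Schain. Asynchronous stochastic optimization robust to arbitrary delays. \emph{NeurIPS}, 2021. arXiv:2106.11879.

\bibitem[Cutkosky and Mehta(2021)]{cm21}
A.~Cutkosky and H.~Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. \emph{NeurIPS}, 2021.

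\bibitem[Devroye et~al.(2016)]{dllo16}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 2016.

\bibitem[Erickson and Johansson(2026)]{ej26}
S.~Erickson and M.~Johansson. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287, 2026.

\bibitem[Feige et~al.(1994)]{frpu94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 1994.

\bibitem[Hsu and Sabato(2016)]{hs16}
D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.

\bibitem[H\"ubler et~al.(2025)]{hfh25}
F.~H\"ubler, I.~Fatkhullin, and N.~He. From gradient clipping to normalization for heavy tailed SGD. \emph{AISTATS}, 2025.

\bibitem[Koloskova et~al.(2022)]{ksj22}
A.~Koloskova, S.~Stich, and M.~Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. \emph{NeurIPS}, 2022.

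\bibitem[Liu et~al.(2023)]{liu23}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. \emph{ICML}, 2023.

\bibitem[Mishchenko et~al.(2022)]{mbew22}
K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. \emph{NeurIPS}, 2022.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nguyen et~al.(2023)]{nnen23}
T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. \emph{NeurIPS}, 2023.

\bibitem[Ou and Wang(2026)]{ow26}
W.~Ou and X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz objectives. arXiv:2609.03990, 2026.

\bibitem[Schulman(1992)]{schulman92}
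L.~Schulman. Communication on noisy channels: a coding theorem for computation. \emph{FOCS}, 1992.

\bibitem[Sokolov et~al.(2026)]{str26}
I.~Sokolov, A.~Tyurin, and P.~Richt\'arik. Rennala NSGD: asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.

\bibitem[Stich and Karimireddy(2020)]{sk20}
S.~Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{JMLR}, 2020.

\bibitem[Tyurin(2025)]{tyurin25}
A.~Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. \emph{ICLR}, 2025. arXiv:2408.04929.

\bibitem[Tyurin and Richt\'arik(2023)]{tr23}
A.~Tyurin and P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. \emph{NeurIPS}, 2023.

\bibitem[Wu and Luo(2026)]{wl26}
Y.~Wu and L.~Luo. Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379, 2026.

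\end{thebibliography}

\end{document}
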